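\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\hg}{\widehat\gamma_{n,m}}

\title{Edgeworth Expansions and Exact Convergence Rates for the Conditional Value-at-Risk based Pickands Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pickands estimator built from Conditional Value-at-Risk (CVaR) order statistics is consistent for every extreme value index $\gamma<1$. \citet{LPa} proved that it is asymptotically normal for $\gamma<1/2$ under a second-order condition. We obtain a uniform one-term Edgeworth expansion of its distribution for every $\gamma<1$, without any smoothness assumption. The limit is normal up to and including $\gamma=1/2$ and stable beyond, and the order of the error changes at $\gamma=1/3$, $1/2$ and $2/3$. Outside a locally finite set of indices, no centering or scaling improves these orders, and we identify the best constant. For $\gamma<1/2$ we also remove the second-order condition from the central limit theorem. Finally, we give a single confidence procedure for all $\gamma<1$ whose coverage error, apart from the bias, is $o(m^{-1/2})$, where $m$ is the intermediate rank.
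\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X_1,\dots,X_n$ be independent observations from a distribution function (d.f.) $F$, and let $X_1^{(n)}\ge\dots\ge X_n^{(n)}$ be their order statistics. We write $F\in\mathscr D(G_\gamma)$ when the maximum, after an affine normalization, converges in law to
\[
G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0 .
\]
The parameter $\gamma$ is the \emph{extreme value index}. The basic example is the generalized Pareto distribution (GPD), $H_\gamma(x)=1-(1+\gamma x)_+^{-1/\gamma}$ for $x\ge0$. All formulas are extended to $\gamma=0$ by continuity.

\citet{Pickands} estimated $\gamma$ from the ratio of two spacings of order statistics, which makes the estimate invariant under changes of location and scale. \citet{Yun} allowed more general spacings. \citet{Chen} replaced the order statistics in Yun's estimator by the CVaR order statistics $Y_k^{(n)}=k^{-1}\sum_{i\le k}X_i^{(n)}$. For fixed $u,v>0$ with $u,v\ne1$, this gives
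\begin{equation}\label{eq:est}
\hg=\frac1{\log v}\log\frac{Y^{(n)}_m-Y^{(n)}_{[um]}}{Y^{(n)}_{[vm]}-Y^{(n)}_{[uvm]}} .
\end{equation}
We set $\hg=0$ if a spacing vanishes. Chen proved consistency for $\gamma<1$. \citet[Theorem 4.1]{LPa} showed that $\sqrt m(\hg-\gamma)$ is asymptotically normal when $\gamma<1/2$, a second-order condition holds and the bias is negligible. \citet{LPb} extended this to mixtures of log-spacings in the manner of \citet{Segers}, again for $\gamma<1/2$. Neither paper gives a rate for the normal approximation, and we know of none elsewhere. The question has practical weight, since the simulations of \citet{LPa} depart from the asymptotic prediction well before $\gamma$ reaches $1/2$.

Our main result, Theorem \ref{thm:main}, answers it on the whole range $\gamma<1$. Let $\gamma_n$ be the population version of \eqref{eq:est}. Under the second-order and bias conditions of \citet{LPa},
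\[
P\{r_m(\hg-\gamma_n)\le x\}=L(x)+\varepsilon_m\Psi(x)+o(\varepsilon_m)\quad\text{uniformly in }x,
\]
where $\Psi$ is explicit and the other quantities are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
index & rate $r_m$ & limit $L$ & error $\varepsilon_m$\\
\midrule
$\gamma<1/3$ & $\sqrt m$ & normal & $m^{-1/2}$\\
$\gamma=1/3$ & $\sqrt m$ & normal & $m^{-1/2}\log m$\\
$1/3<\gamma<1/2$ & $\sqrt m$ & normal & $m^{1-1/(2\gamma)}$\\
$\gamma=1/2$ & $\sim\sqrt{m/\log m}$ & normal & $1/\log m$\\
$1/2<\gamma\le2/3$ & $m^{1-\gamma}$ & $(1/\gamma)$-stable & $m^{1-2\gamma}$\\
$2/3<\gamma<1$ & $m^{1-\gamma}$ & $(1/\gamma)$-stable & $m^{\gamma-1}$\\
\bottomrule
\end{tabular}
\end{center}
Corollary \ref{cor:sharp} gives the matching lower bounds. They show that the limit law is a slow approximation near $\gamma=1/2$, however the estimator is standardized. Theorem \ref{thm:cover} shows how to avoid this loss in inference.

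Several lines of earlier work are related. The normal and stable limits of a single sum of extreme values are due to \citet{CM} and \citet{CHM}, so the types of limit in the table are the expected ones. Edgeworth expansions for the Hill estimator were obtained by \citet{CP} and \citet{HS}, and for slightly trimmed sums by \citet{GH}. In those statistics the largest observations are damped by a logarithm or removed, whereas in \eqref{eq:est} they enter linearly. For ordinary sums of heavy-tailed variables, corrections of fractional and logarithmic order are well known; see \citet{Hall}, \citet{CW} and \citet{Lam}. The estimator \eqref{eq:est} has two further sources of error, its random thresholds and its ratio form. Both contribute to $\Psi$ when $\gamma<1/3$, and the second causes the transition at $2/3$.

The proof borrows four classical devices. The ratio is linearized as in \citet{Fieller}. The empirical CVaR is split into a sum and a remainder of the type studied by \citet{Vervaat}; see \citet{BK} for a recent treatment of the full integrated quantile process. Characteristic functions are bounded by conditioning on part of the sample, in the spirit of \citet{Bjerve}, and are inverted with the inequality of \citet{Prawitz}.

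Section \ref{sec:rv} states the regular variation conditions. Section \ref{sec:process} approximates linear combinations of empirical CVaRs by a compound Poisson law. Section \ref{sec:main} contains the results on the estimator, Section \ref{sec:ci} treats confidence sets, and Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{The Regular Variation Conditions}\label{sec:rv}
\subsection{First-order Conditions}
Throughout, $\gamma<1$, and $m=m(n)$ satisfies $m\to\infty$ and $m/n\to0$. Put $U(t)=F^{-1}(1-1/t)$. The relation $F\in\mathscr D(G_\gamma)$ holds if and only if, for some positive measurable function $a$,
\begin{equation}\label{eq:first}
h(s;t):=\frac{U(t/s)-U(t)}{a(t)}\longrightarrow h(s):=\frac{s^{-\gamma}-1}{\gamma}\qquad(t\to\infty,\ s>0).
\end{equation}
The convergence is then locally uniform, and $a$ is regularly varying with index $\gamma$, written $a\in RV_\gamma$ \citep[Theorem 1.1.6 and Appendix B]{dHF}.

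Let $(t_1,t_2,t_3,t_4)=(1,u,v,uv)$ and $k_j=[mt_j]$. The population CVaR is $V(p)=p^{-1}\int_0^pU(1/s)\,ds$, and the population version of the estimator is
\[
\gamma_n=\frac1{\log v}\log\frac{V(k_1/n)-V(k_2/n)}{V(k_3/n)-V(k_4/n)} .
\]

\subsection{Second-order Conditions}
We need only a bound on the speed of convergence in \eqref{eq:first}.

\begin{condition}\label{c1}
There is a positive function $A\in RV_\rho$, with $\rho\le0$ and $A(t)\to0$, such that $h(s;t)-h(s)=O(A(t))$ as $t\to\infty$ for each $s>0$.
\end{condition}

We write $A_n=A(n/m)$. The next condition is assumed only where it is mentioned.

\begin{condition}\label{c2}
$\sqrt m\,A_n\to0$.
\end{condition}

\citet{LPa} assume Condition \ref{c2} together with convergence of $\{h(s;t)-h(s)\}/A(t)$, which implies Condition \ref{c1}. Condition \ref{c1} admits lattice laws. For example, the integer part of a GPD variable with $\gamma>0$ satisfies it with $A(t)=t^{-\gamma}$. The following lemma is an $O$-version of the inequalities of \citet{Drees}.

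\begin{lemma}\label{lem:env}
Let $F\in\mathscr D(G_\gamma)$, $\beta>\max(\gamma,0)$ and $T>0$. There is a constant $C$ such that, for all large $t$ and all $0<s\le T$, we have $|h(s;t)|\le Cs^{-\beta}$. Under Condition \ref{c1} we also have
\[
|h(s;t)-h(s)|\le CA(t)s^{-\beta}.
\]
\end{lemma}

Put $d=(1-u^{-\gamma})/\{\gamma(1-\gamma)\}$. Taking $\beta<1$ in the lemma and integrating gives
\begin{equation}\label{eq:D}
D_{n1}:=\frac{V(k_1/n)-V(k_2/n)}{a(n/m)}\to d,\qquad
D_{n2}:=\frac{V(k_3/n)-V(k_4/n)}{a(n/m)}\to v^{-\gamma}d .
\end{equation}
Hence $\gamma_n\to\gamma$. Under Condition \ref{c1}, the errors in \eqref{eq:D} and the difference $\gamma_n-\gamma$ are $O(A_n+1/m)$.

\section{The Empirical CVaR Process}\label{sec:process}
The estimator depends on four values of the empirical CVaR process,
\[
Z_{nj}=m\,\frac{Y^{(n)}_{k_j}-V(k_j/n)}{a(n/m)},\qquad j=1,\dots,4 .
\]
Their influence functions are $f_j(s)=\{h(s)-h(t_j)\}_+/t_j$, $s>0$. Define
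\[
c=\frac{(1,-1,-v^\gamma,v^\gamma)}{d\log v},\qquad
\psi=\sum_{j=1}^4c_jf_j,\qquad q=\frac{v^\gamma(f_3-f_4)}d .
\]
Integrals without limits are over $(0,\infty)$. Since $\int f_j=t_j^{-\gamma}/(1-\gamma)$, we have $\int\psi=0$. Near zero, $\psi$ equals $\kappa h$ plus a constant, where
\[
\kappa=\sum_j\frac{c_j}{t_j}=\frac{(1-u^{-1})(1-v^{\gamma-1})}{d\log v}>0 .
\]
So no choice of $u$ and $v$ cancels the influence of the largest observations.

For $\gamma<1/2$ let $\sigma^2=\int\psi^2>0$. For $\gamma>0$ let $\alpha=1/\gamma$ and $\lambda=\kappa/\gamma$. For noninteger $\alpha$ let
\[
S(\xi)=\alpha\,\Gamma(-\alpha)(-i\lambda\xi)^\alpha,\qquad\xi\in\mathbb R,
\]
where powers and logarithms take their principal values. Define a scale $b_m$ and an exponent $\Lambda$ by
\[
\begin{array}{lll}
b_m=\sqrt m, & \Lambda(\xi)=-\sigma^2\xi^2/2, & \text{if }\gamma<1/2,\\[2pt]
b_m^2=m\log b_m^2,\ \ b_m>\sqrt m,\quad & \Lambda(\xi)=-\lambda^2\xi^2/2,\quad & \text{if }\gamma=1/2,\\[2pt]
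b_m=m^\gamma, & \Lambda(\xi)=S(\xi), & \text{if }\gamma>1/2 .
\end{array}
\]
In the middle case $b_m\sim\sqrt{m\log m}$. Let $L$ be the d.f. with characteristic function $e^\Lambda$, and let $\ell$ be its density. For $\gamma>1/2$, $L$ is a mean-zero, spectrally positive $\alpha$-stable law. Its density is smooth and positive, is $O(|x|^{-1-\alpha})$ as $|x|\to\infty$, and is asymptotic to a positive multiple of $x^{-1-\alpha}$ as $x\to+\infty$ \citep{Zolotarev}.

The effect of the random thresholds is described by
\[
\Theta=\frac12\sum_{j=1}^4c_jt_j^{-\gamma-2}\Big\{t_j\,\ell+\Big(\int_0^{t_j}\psi\Big)^2\ell''\Big\}\quad\text{if }\gamma<\tfrac12,
\qquad\Theta=0\quad\text{if }\gamma\ge\tfrac12 .
\]
Fix any $\eta\in(0,1/6)$. Put $A_n^*=A_n$ if $\gamma<1/2$, and $A_n^*=m^\eta A_n$ otherwise. Finally, let
\[
K(w;g)=\int\{e^{iwg(s)}-1-iwg(s)\}\,ds .
\]

\begin{theorem}\label{thm:cp}
Assume Condition \ref{c1}. Let $c_n,c_n'\in\mathbb R^4$ satisfy $c_n'\to c$ and $c_n-c_n'=O(A_n+1/m)$. Put $g_n=\sum_jc'_{nj}f_j$, and let $\Pi_n$ be the d.f. with characteristic function $\exp\{mK(\xi/b_m;g_n)\}$. Then, for some constant $C$,
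\begin{multline*}
\sup_x\Big|P\Big\{\sum_jc_{nj}Z_{nj}\le b_mx\Big\}-\Pi_n(x)-\frac{\Theta(x)}{\sqrt m}\Big|\\
\le C\Big\{A_n^*+\frac m{b_m^2}\Big(\int g_n\Big)^2\Big\}+o(m^{-1/2}).
\end{multline*}
Moreover, $|\Pi_n(x)-\Pi_n(x')|\le C|x-x'|+o(m^{-1/2})$ uniformly in $x$ and $x'$.
\end{theorem}

\section{Edgeworth Expansion of the CVaR-based Pickands Estimator}\label{sec:main}
We first show that below $1/2$ the domain of attraction condition alone gives asymptotic normality.

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Let $F\in\mathscr D(G_\gamma)$ with $\gamma<1/2$. For every intermediate sequence $m$,
\[
\sqrt m(\hg-\gamma_n)\xrightarrow{d}\mathcal N(0,\sigma^2).
\]
Consequently, $\sqrt m(\hg-\gamma)\xrightarrow{d}\mathcal N(0,\sigma^2)$ if and only if $\sqrt m(\gamma_n-\gamma)\to0$.
\end{theorem}

\begin{remark}
Conditions \ref{c1} and \ref{c2} imply $\sqrt m(\gamma_n-\gamma)\to0$, so this contains Theorem 4.1 of \citet{LPa}. Our $\sigma^2$ is the variance given by the quadratic form in their proof. In their expanded formula, the last term of $\mathscr G(u,v)$ should carry a minus sign, and the diagonal part at $\gamma=0$ needs a factor $2$.
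\end{remark}

The main theorem requires a few more constants. Let $r_m=m/b_m$, and let $\varepsilon_m$ be as in the table of Section \ref{sec:intro}. Put
\[
\mu=\nu+\frac{\log v}2,\qquad
\nu=\begin{cases}\sigma^{-2}\int\psi q,&\gamma<1/2,\\ (\log v)/(v^{1-\gamma}-1),&\gamma\ge1/2.\end{cases}
\]
For $\gamma\ge1/2$ this gives $\mu=\frac12(\log v)\coth\{\frac12(1-\gamma)\log v\}>0$. For such $\gamma$ we also put
\[
\omega=\int(\psi^2-\psi_0^2),\qquad
\psi_0(s)=\begin{cases}\lambda s^{-1/2}\mathbf 1\{s\le1\},&\gamma=1/2,\\ \lambda s^{-\gamma},&\gamma>1/2.\end{cases}
\]
For a function $B$ write
\[
\langle B\rangle(x)=\frac i{2\pi}\int_{-\infty}^\infty e^{-i\xi x}B(\xi)e^{\Lambda(\xi)}\frac{d\xi}\xi .
\]
In particular $\langle(i\xi)^k\rangle=(-1)^k\ell^{(k-1)}$ for integers $k\ge1$. Euler's constant is denoted by $\gamma_E$.

\begin{theorem}[Edgeworth Expansion]\label{thm:main}
Assume Condition \ref{c1} with $\gamma<1$. For every intermediate sequence $m$,
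\[
\sup_x\big|P\{r_m(\hg-\gamma_n)\le x\}-L(x)-\varepsilon_m\Psi(x)\big|=o(\varepsilon_m)+O(A_n^*),
\]
where
\[
\Psi=\begin{cases}
\Theta-\frac16\big(\int\psi^3\big)\ell''+\mu x^2\ell,&\gamma<1/3,\\[2pt]
-\frac14\lambda^3\ell'',&\gamma=1/3,\\[2pt]
\langle S\rangle,&1/3<\gamma<1/2,\\[2pt]
\big\langle\lambda^2\xi^2\{\log(-i\lambda\xi)+\gamma_E-\frac32\}\big\rangle+\frac12\omega\ell',&\gamma=1/2,\\[2pt]
\frac12\omega\ell',&1/2<\gamma<2/3,\\[2pt]
\frac12\omega\ell'+\mu x^2\ell,&\gamma=2/3,\\[2pt]
\mu x^2\ell,&2/3<\gamma<1 .
\end{cases}
\]
If Condition \ref{c2} also holds, the right-hand side is $o(\varepsilon_m)$.
\end{theorem}

The function $\Psi$ depends only on $(\gamma,u,v)$. The following constant measures the part of $\Psi$ that a change of normalization cannot absorb:
\[
D=\min_{p,p'\in\mathbb R}\ \sup_x|\Psi(x)+(p+p'x)\ell(x)| .
\]

\begin{corollary}[Exact Rates]\label{cor:sharp}
Assume Conditions \ref{c1} and \ref{c2} with $\gamma<1$, and put $\delta_n=r_m(\gamma_n-\gamma)$.
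\begin{enumerate}
\item[(a)] With centering at the true index,
\[
\sup_x|P\{r_m(\hg-\gamma)\le x\}-L(x)|=\|\varepsilon_m\Psi-\delta_n\ell\|_\infty+o(\varepsilon_m+|\delta_n|).
\]
This is $O(\varepsilon_m+r_mA_n)$. If $D>0$, its exact order is $\varepsilon_m+|\delta_n|$.
\item[(b)] With the best possible centering and scaling,
\[
\inf_{\theta\in\mathbb R,\ r>0}\ \sup_x|P\{r(\hg-\theta)\le x\}-L(x)|=(D+o(1))\,\varepsilon_m .
\]
\item[(c)] For all $u$ and $v$, we have $D>0$ whenever $\gamma\in[1/3,1/2]\cup[2/3,1)$. For fixed $u$ and $v$, any bounded interval contains at most finitely many $\gamma<1$ with $D=0$.
\end{enumerate}
\end{corollary}

For example, at $\gamma=0.45$ the best normal approximation has an error of exact order $m^{-1/9}$, even for GPD data.

\begin{remark}
The variance formula keeps a meaning beyond its pole at $1/2$. The expression
\[
\int_0^1(\psi^2-\lambda^2s^{-2\gamma})\,ds+\int_1^\infty\psi^2\,ds+\frac{\lambda^2}{1-2\gamma}
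\]
equals $\sigma^2$ for $0<\gamma<1/2$ and equals $\omega$ for $1/2<\gamma<1$. Thus the coefficient $\omega$ in the correction to the stable law is the analytic continuation of the asymptotic variance.
\end{remark}

\section{Confidence Sets}\label{sec:ci}
The approximation in Theorem \ref{thm:cp} depends on $F$ only through $\gamma$, and it is much more accurate than $L$. This suggests taking critical values from the GPD.

For $\theta<1$ and $0<p<1$, let $J_m(\theta,p)$ be the $p$-quantile of $\hg$ when $F=H_\theta$. Let $k=\max_jk_j$. Under $H_\theta$, invariance makes $\hg$ a function of the ratios of the $k-1$ smallest uniform order statistics to the $k$th. These ratios are distributed as an ordered uniform sample of size $k-1$. Hence $J_m$ does not depend on $n$, and it can be computed by simulation.

\begin{theorem}\label{thm:cover}
Assume Condition \ref{c1} with $\gamma<1$. For fixed $0<p_1<p_2<1$, the set
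\[
\mathcal C_n=\{\theta<1:\ J_m(\theta,p_1)<\hg\le J_m(\theta,p_2)\}
\]
satisfies
\[
P(\gamma\in\mathcal C_n)=p_2-p_1+O(r_mA_n)+o(m^{-1/2}).
\]
\end{theorem}

The construction does not require knowing which regime $\gamma$ belongs to. The term $O(r_mA_n)$ accounts for the bias, and no term of order $\varepsilon_m$ remains.

\section{Conclusion}\label{sec:concl}
We have determined the limit law of the CVaR-based Pickands estimator, and the first correction to it, for every $\gamma<1$. The resulting rates are optimal over all normalizations, except on a locally finite set of indices. Below $1/2$, asymptotic normality about the population value needs no second-order condition. Calibration by the GPD removes the slowly decaying terms from the coverage error. These results hold for each fixed $F$; we do not claim uniformity in $\gamma$ across the transition points.

\appendix
\section{Proofs}
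The letter $C$ denotes positive constants that may change from line to line. They do not depend on $n$, $s$, $x$ or $\xi$. Statements involving $n$ are meant for large $n$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:env}}
\begin{proof}
We prove the second bound without using $A\to0$. The first then follows by taking $A\equiv1$, because $|h(s)|\le Cs^{-\beta}$ on $(0,T]$.

Put $e_t(s)=h(s;t)-h(s)$ and $\tilde e_t(s)=a(t/s)/a(t)-s^{-\gamma}$. Since $h(sy)=h(s)+s^{-\gamma}h(y)$, direct computation gives
\begin{align}
e_t(sy)&=e_t(s)+\tilde e_t(s)h(y)+\frac{a(t/s)}{a(t)}\,e_{t/s}(y),\label{eq:e1}\\
\tilde e_t(sy)&=\tilde e_t(s)y^{-\gamma}+\frac{a(t/s)}{a(t)}\,\tilde e_{t/s}(y).\label{eq:e2}
\end{align}
By \eqref{eq:e1} with $y=2$, we have $\tilde e_t(s)=O(A(t))$. So $E_t(s)=\{|e_t(s)|+|\tilde e_t(s)|\}/A(t)$ is $O(1)$ for each $s$.

The usual measure argument \citep[Section 1.2]{BGT} makes this locally uniform. Let $t$ tend to infinity along a sequence, and let $s=s(t)$ stay in a compact subset of $(0,\infty)$. The suprema of $E_t(y)$ and $E_{t/s}(y)$ along the sequence are finite measurable functions of $y$. Hence, for a large constant $C$, the sets
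\[
\{y\in[1,2]:E_t(sy)\le C\}\quad\text{and}\quad\{y\in[1,2]:E_{t/s}(y)\le C\}
\]
both have measure greater than $1/2$ along the whole sequence. At a common point $y$, \eqref{eq:e2} bounds $\tilde e_t(s)/A(t)$, and then \eqref{eq:e1} bounds $e_t(s)/A(t)$. This proves the lemma for $s$ bounded away from zero.

Potter's bounds give $a(2^kt)A(2^kt)\le C2^{k\beta}a(t)A(t)$ for all $k\ge0$ and large $t$. By \eqref{eq:e2},
\[
|\tilde e_t(2^{-k-1})|\le2^\gamma|\tilde e_t(2^{-k})|+C2^{k\beta}A(t).
\]
As $\beta>\gamma$, it follows that $|\tilde e_t(2^{-k})|\le C2^{k\beta}A(t)$. Then \eqref{eq:e1} gives $|e_t(2^{-k}y)-e_t(2^{-k})|\le C2^{k\beta}A(t)$ for $y\in[1/2,1]$. Since $e_t(1)=0$ and $\beta>0$, summing over $k$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:cp}}
\begin{proof}
We use the following consequence of the inequality of \citet{Prawitz}; see \citet[Section 4]{BG} and \citet[Section 4]{GZ}. For any d.f. $H$ with characteristic function $\widehat H$, any $x$ and any $\Xi>0$,
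\begin{equation}\label{eq:prawitz}
\Big|H(x)-\frac12-\frac i{2\pi}\,\mathrm{p.v.}\!\int_{-\Xi}^{\Xi}e^{-i\xi x}\widehat H(\xi)\frac{d\xi}\xi\Big|
\le\frac C\Xi\int_{-\Xi}^\Xi|\widehat H(\xi)|\,d\xi ,
\end{equation}
with an absolute constant $C$.

The first assertion of the theorem is trivial for those $n$ with $A_n^*>1$, and the second does not involve $F$. So we may assume $A_n^*\le1$. If $\gamma<1/2$, choose $\beta\in(\max(\gamma,0),1/2)$. Otherwise choose $\beta=\gamma+\delta<1$ with $0<\delta\le\eta/4$. Write
\[
b=b_m,\quad w=\xi/b,\quad h_n=h(\cdot\,;n/m),\quad \tau_j=k_j/m,\quad \tau=\tfrac12\min_jt_j,\quad T=2\max_jt_j .
\]

\emph{Step 1: decomposition.}
Let $s_1,\dots,s_n$ be independent and uniform on $(0,n/m)$, with increasing order statistics $s_{(i)}$. We may take $X_i=U(n/(ms_i))$. Put
\[
N(s)=\#\{i:s_i\le s\},\qquad M(f)=\sum_if(s_i)-m\int f,\qquad f_{nj}=\frac{\{h_n-h_n(\tau_j)\}_+}{\tau_j},
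\]
where $f_{nj}=0$ on $[\tau_j,\infty)$. Let $I_j$ be the set of integers $i$ with $k_j\wedge N(\tau_j)<i\le k_j\vee N(\tau_j)$. Since $h_n$ is nonincreasing, comparing the sums over $i\le k_j$ and over $i\le N(\tau_j)$ gives
\begin{equation}\label{eq:dec}
Z_{nj}=M(f_{nj})-\frac{R_j(h_n)}{\tau_j},\qquad R_j(f):=\sum_{i\in I_j}|f(s_{(i)})-f(\tau_j)| .
\end{equation}
The points $s_{(i)}$ with $i\in I_j$ lie between $\tau_j$ and $s_{(k_j)}$. The standard moment bounds for binomial and beta variables give
\begin{equation}\label{eq:mom}
\|N(\tau_j)-k_j\|_8\le C\sqrt m,\qquad\|s_{(k_j)}-\tau_j\|_8\le C/\sqrt m .
\end{equation}

Put $\tilde g_n=\sum_jc_{nj}f_{nj}$. Both $g_n$ and $\tilde g_n$ vanish beyond $T$, and Lemma \ref{lem:env} yields
\begin{equation}\label{eq:genv}
|g_n(s)|+|\tilde g_n(s)|\le Cs^{-\beta},\qquad|g_n(s)-\tilde g_n(s)|\le C(A_n+1/m)s^{-\beta}.
\end{equation}
On $(0,\tau]$, the function $\tilde g_n$ equals $\kappa_nh_n$ plus a constant, where $\kappa_n\to\kappa>0$. The function $g_n$ has the same form with $h$ in place of $h_n$.

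\emph{Step 2: decay of characteristic functions.}
Let $\varphi_n(w)=\tau^{-1}\int_0^\tau e^{iw\tilde g_n(s)}ds$. We claim that, for some sequence $\Xi_n$ with $\Xi_n/\sqrt m\to\infty$,
\begin{equation}\label{eq:claim}
m\{1-|\varphi_n(\xi/b)|^2\}\ge|\xi|/C,\qquad1\le|\xi|\le\Xi_n .
\end{equation}
By a diagonal argument, it suffices to prove this for $1\le|\xi|\le B\sqrt m$ and $n\ge n(B)$, for each fixed $B$, with $C$ independent of $B$. We use the identity
\[
1-|\varphi_n(w)|^2=\tau^{-2}\int_0^\tau\!\!\int_0^\tau\big[1-\cos\{w\kappa_n(h_n(s)-h_n(s'))\}\big]\,ds\,ds'
\]
and the inequality $1-\cos x\ge x^2/3$ for $|x|\le1$.

Suppose $\gamma<1/2$. Restricting the integral to $[\tau/2,\tau]^2$ gives the lower bound $w^2/C$ for $|w|\le w_0$, where $w_0>0$ is a constant. This proves \eqref{eq:claim} for such $w$. On $w_0\le|w|\le B$, the function $|\varphi_n|$ converges uniformly to the modulus of the characteristic function of an absolutely continuous law. There the left side of \eqref{eq:claim} is at least a positive multiple of $m$, so it eventually exceeds $B\sqrt m$.

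Suppose $\gamma\ge1/2$. Since $A_n\le m^{-\eta}$, Lemma \ref{lem:env} gives $|h_n(s)-h(s)|\le Cm^{-\eta/2}s^{-\gamma}$ on $[m^{-2},\tau]$. Hence, for some $C_1\ge1$,
\[
s^{-\gamma}/C_1\le\kappa_n\{h_n(s)-h_n(s')\}\le C_1s^{-\gamma},\qquad s\in[m^{-2},\tau/4],\quad s'\in[\tau/2,\tau].
\]
In our range, $1/b\le|w|\le B\sqrt m/b\to0$, and $b^{-\alpha}\ge m^{-2}$. Therefore
\[
m\{1-|\varphi_n(w)|^2\}\ge\frac{mw^2}C\int_{(C_1|w|)^\alpha}^{\tau/4}s^{-2\gamma}\,ds .
\]
For $\gamma>1/2$ this is at least $|\xi|^\alpha/C$. For $\gamma=1/2$ it is at least $\xi^2\log(b/|\xi|)/(C\log b)$. The last quantity is at least $|\xi|/C$, as one sees by treating $|\xi|\le\sqrt b$ and $|\xi|>\sqrt b$ separately. This proves \eqref{eq:claim}. The same argument applies to $g_n$, and we choose $\Xi_n$ to serve for both functions.

Let $\mathcal F$ be the $\sigma$-field generated by $s_1\vee\tau,\dots,s_n\vee\tau$. Given $\mathcal F$, the $N(\tau)$ points in $(0,\tau]$ are independent and uniform. Thus $|E[e^{iwM(\tilde g_n)}\mid\mathcal F]|=|\varphi_n(w)|^{N(\tau)}$. Since $N(\tau)$ is binomial,
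\[
E|\varphi_n(w)|^{2N(\tau)}\le\exp[-m\tau\{1-|\varphi_n(w)|^2\}] .
\]
The Cauchy--Schwarz inequality now gives, for every $\mathcal F$-measurable $Z$,
\begin{equation}\label{eq:decay}
|E[Ze^{iwM(\tilde g_n)}]|\le C\|Z\|_2\,e^{-|\xi|/C},\qquad|\xi|\le\Xi_n .
\end{equation}
Also, $-\operatorname{Re}K(w;g_n)\ge\int_0^\tau(1-\cos wg_n)$, and $1-\operatorname{Re}\varphi\ge(1-|\varphi|^2)/2$ for every complex $\varphi$. So \eqref{eq:claim} for $g_n$ gives
\begin{equation}\label{eq:decay2}
|e^{mK(w;g_n)}|\le Ce^{-|\xi|/C},\qquad|\xi|\le\Xi_n .
\end{equation}

\emph{Step 3: the linear part.}
Let $J=\int(e^{iw\tilde g_n}-1)=iw\int\tilde g_n+K(w;\tilde g_n)$. As $|J|\le2T$ and $m/n\to0$,
\begin{equation}\label{eq:binom}
Ee^{iwM(\tilde g_n)}=\Big(1+\frac{mJ}n\Big)^ne^{-iwm\int\tilde g_n}
=\exp\Big\{mK(w;\tilde g_n)+O\Big(\frac{m^2|J|^2}n\Big)\Big\}.
\end{equation}
The function $\chi_1(x)=e^{ix}-1-ix$ satisfies
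\begin{equation}\label{eq:chi}
|\chi_1(x)-\chi_1(y)|\le|x-y|\min(2,|x|\vee|y|).
\end{equation}
Put $\zeta_m=1$ if $\gamma<1/2$, and $\zeta_m=m^{2\delta}$ otherwise. Then
\[
m\int_0^T\min(|w|s^{-\beta},w^2s^{-2\beta})\,ds\le C\zeta_m(|\xi|+\xi^2).
\]
Indeed, the integral is at most $Cw^2$ in the first case. In the second case it is at most $C|w|^{1/\beta}$, and $mb^{-1/\beta}\le m^{\delta/\beta}\le m^{2\delta}$. By \eqref{eq:genv} and \eqref{eq:chi}, it follows that
\begin{align*}
m|K(w;\tilde g_n)|&\le C\zeta_m(|\xi|+\xi^2),\\
m|K(w;\tilde g_n)-K(w;g_n)|&\le C\zeta_m(A_n+1/m)(|\xi|+\xi^2).
\end{align*}
Hence the exponent in \eqref{eq:binom} differs from $mK(w;g_n)$ by at most $C\varrho_n(|\xi|+\xi^4)$, where
\[
\varrho_n=A_n^*+\frac m{b^2}\Big(\int g_n\Big)^2+\frac{\zeta_m^2}m,\qquad\frac{\zeta_m^2}m=o(m^{-1/2}).
\]
We have $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$. Together with \eqref{eq:decay} and \eqref{eq:decay2}, this gives
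\begin{equation}\label{eq:lin}
|Ee^{iwM(\tilde g_n)}-e^{mK(w;g_n)}|\le C\varrho_n(|\xi|+\xi^4)e^{-|\xi|/C},\qquad|\xi|\le\Xi_n .
\end{equation}

\emph{Step 4: the remainder.}
The event $\Omega_n=\{N(\tau)<\min_jk_j,\ N(T)\ge\max_jk_j\}$ belongs to $\mathcal F$. By Chernoff's bound, $P(\Omega_n^c)\le Ce^{-m/C}$. On $\Omega_n$, all the points that enter $R_j$ lie in $(\tau,T]$. Therefore
\[
\Delta=\mathbf 1_{\Omega_n}\sum_j\frac{c_{nj}}{\tau_j}R_j(h_n)\quad\text{and}\quad
\Delta^\circ=\mathbf 1_{\Omega_n}\sum_j\frac{c_{nj}}{\tau_j}R_j(h)
\]
are $\mathcal F$-measurable. On $[\tau,T]$ the function $h$ is Lipschitz and $|h_n-h|\le CA_n$. So \eqref{eq:mom} gives
\[
\|\Delta-\Delta^\circ\|_2\le C\sqrt m\,A_n,\qquad\|\Delta^\circ\|_4\le C .
\]
The variable $\{M(\tilde g_n)-\Delta\}/b$ equals $\sum_jc_{nj}Z_{nj}/b$ on $\Omega_n$. Let $\widehat H_n$ be its characteristic function. Apply \eqref{eq:decay} with $Z=e^{-iw\Delta}$ and with $Z=e^{-iw\Delta}-1+iw\Delta^\circ$. For $|\xi|\le\Xi_n$ this gives $|\widehat H_n(\xi)|\le Ce^{-|\xi|/C}$ and
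\begin{equation}\label{eq:rem}
\Big|\widehat H_n(\xi)-Ee^{iwM(\tilde g_n)}+\frac{i\xi}b\,\Upsilon_n(\xi)\Big|\le C\Big(A_n|\xi|+\frac{\xi^2}m\Big)e^{-|\xi|/C},
\end{equation}
where $\Upsilon_n(\xi)=E[\Delta^\circ e^{iwM(\tilde g_n)}]$. By \eqref{eq:decay} again, $|\Upsilon_n(\xi)|\le Ce^{-|\xi|/C}$. If $\gamma\ge1/2$ this bound suffices, because $1/b=o(m^{-1/2})$.

If $\gamma<1/2$, we need the limit of $\Upsilon_n$. The uniform tail empirical process $W_n(s)=\{N(s)-ms\}/\sqrt m$ converges weakly on $[0,T]$ to a Brownian motion $W$ \citep[Section 5.1]{dHF}. With an oriented integral,
\[
R_j(h)=\int_{s_{(k_j)}}^{\tau_j}\{N(s)-k_j\}s^{-\gamma-1}\,ds .
\]
By \eqref{eq:mom} and asymptotic equicontinuity,
\[
N(s)-k_j=m(s-\tau_j)+\sqrt m\{W_n(\tau_j)+o_p(1)\}
\]
uniformly over the interval of integration. At $s=s_{(k_j)}$ this shows that $\sqrt m(\tau_j-s_{(k_j)})=W_n(\tau_j)+o_p(1)$. Consequently
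\[
R_j(h)=\tfrac12t_j^{-\gamma-1}W_n(\tau_j)^2+o_p(1).
\]
The envelope in \eqref{eq:genv} is square integrable on $(0,T]$, and $\tilde g_n\to\psi$. By Lindeberg's theorem, $M(\tilde g_n)/\sqrt m$ and the $W_n(\tau_j)$ converge jointly to $\int\psi\,dW$ and the $W(t_j)$. Since $\Delta^\circ$ is bounded in $L^4$,
\begin{align*}
\Upsilon_n(\xi)\to\Upsilon(\xi)&:=\frac12\sum_jc_jt_j^{-\gamma-2}E\big[W(t_j)^2e^{i\xi\int\psi\,dW}\big]\\
&=\frac12\sum_jc_jt_j^{-\gamma-2}\Big\{t_j-\xi^2\Big(\int_0^{t_j}\psi\Big)^2\Big\}e^{-\sigma^2\xi^2/2}.
\end{align*}
By dominated convergence, $\int_{-\Xi_n}^{\Xi_n}|\Upsilon_n-\Upsilon|\to0$. Finally, $(2\pi)^{-1}\int_{\mathbb R}e^{-i\xi x}\Upsilon(\xi)\,d\xi=\Theta(x)$.

\emph{Step 5: inversion.}
Apply \eqref{eq:prawitz} with $\Xi=\Xi_n$ to $\widehat H_n$ and to $e^{mK(w;g_n)}$. In both cases the right side is $O(1/\Xi_n)=o(m^{-1/2})$. Subtracting the two formulas and inserting \eqref{eq:lin} and \eqref{eq:rem} proves the first assertion. The second follows from \eqref{eq:prawitz}, \eqref{eq:decay2} and $|e^{-i\xi x}-e^{-i\xi x'}|\le|\xi||x-x'|$.
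\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:clt}}
\begin{proof}
We keep the notation above. The relations \eqref{eq:dec} and \eqref{eq:mom} do not use Condition \ref{c1}. On $\Omega_n\cap\{N(\tau/2)\ge1\}$ we have $X_1^{(n)}>X^{(n)}_{k_j}$ for all $j$, because $h_n(\tau/2)>h_n(\tau)$. So, outside an event of probability at most $Ce^{-m/C}$, both spacings in \eqref{eq:est} are nonzero and have the sign of $u-1$. In that case
\begin{equation}\label{eq:ratio}
v^{\hg-\gamma_n}=\frac{m+P_n}{m+Q_n},\qquad P_n=\frac{Z_{n1}-Z_{n2}}{D_{n1}},\qquad Q_n=\frac{Z_{n3}-Z_{n4}}{D_{n2}},
\end{equation}
with $m+P_n>0$ and $m+Q_n>0$.

Since $h_n\to h$ locally uniformly,
\[
R_j(h_n)\le|N(\tau_j)-k_j|\,|h_n(s_{(k_j)})-h_n(\tau_j)|=o_p(\sqrt m).
\]
We have $f_{nj}\to f_j$ pointwise, and the first bound of Lemma \ref{lem:env} with $\beta<1/2$ provides a square integrable envelope. By \eqref{eq:dec} and Lindeberg's theorem, the $Z_{nj}/\sqrt m$ converge jointly to the $\int f_j\,dW$. Taking logarithms in \eqref{eq:ratio} and using \eqref{eq:D}, we get
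\[
\sqrt m(\hg-\gamma_n)=\sum_jc_j\frac{Z_{nj}}{\sqrt m}+o_p(1)\xrightarrow{d}\int\psi\,dW .
\]
The last assertion of the theorem follows by convergence of types.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
In all cases $m^{-1/2}\le1/r_m=O(\varepsilon_m)$. Put $x_m^*=\log m$ if $\gamma\le1/2$, and $x_m^*=r_m/\log m$ otherwise. Then
\[
L(-x_m^*)+1-L(x_m^*)=o(\varepsilon_m).
\]
In the stable case this holds because $(r_m/\log m)^{-\alpha}=o(1/r_m)$. Also, $\Psi$ vanishes at $\pm\infty$. By monotonicity of distribution functions, it therefore suffices to prove the expansion on $|x|\le x_m^*$. By choosing points at which the error is nearly maximal, it suffices to prove it along an arbitrary sequence $x_n$ with $|x_n|\le x_m^*$.

\emph{Step 1: removing the ratio.}
The function $z(y)=(v^y-1)/\log v$ is strictly increasing, whether $v>1$ or $v<1$. On the event where \eqref{eq:ratio} holds,
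\begin{equation}\label{eq:fieller}
\hg-\gamma_n\le y\iff\frac{P_n-Q_n}{\log v}-z(y)\,Q_n\le m\,z(y).
\end{equation}
Take $y=x_n/r_m$ and $z_n=z(y)$, so that $z_n\to0$. By \eqref{eq:D} and the error bound following it, Theorem \ref{thm:cp} applies to the linear combination in \eqref{eq:fieller}, with
\[
g_n=\psi-z_nq .
\]
Here $\int g_n=O(|z_n|)$. The quantity $(m/b^2)z_n^2$ is $O(m^{-1}\log^2m)$ if $\gamma\le1/2$, and is $o(m^{1-2\gamma})$ otherwise. In both cases it is $o(\varepsilon_m)$. Therefore
\begin{equation}\label{eq:red}
P\{r_m(\hg-\gamma_n)\le x_n\}=\Pi_n(r_mz_n)+\frac{\Theta(r_mz_n)}{\sqrt m}+o(\varepsilon_m)+O(A_n^*).
\end{equation}

\emph{Step 2: expanding $\Pi_n$.}
Put $\vartheta_n=(\int g_n^2)^{1/2}/\sigma$ if $\gamma<1/2$, and $\vartheta_n=1-\nu z_n$ otherwise. In both cases $\vartheta_n=1-\nu z_n+O(z_n^2)$.

For $\gamma>0$ we have $g_n(s)=\lambda_ns^{-\gamma}+O(1)$ uniformly on $(0,T]$, with $\lambda_n\to\lambda$. For $\gamma\ge1/2$ we have exactly $\lambda_n=\lambda\vartheta_n$, since the coefficient of $h$ in $q$ near zero is $v^{\gamma-1}(1-u^{-1})/d=\nu\kappa$.

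Let $\varepsilon_m^\circ=\varepsilon_m$ if $\gamma\le1/2$, and $\varepsilon_m^\circ=m^{1-2\gamma}$ otherwise. Define
\[
B_n(\xi)=\{mK(\xi/b;g_n)-\Lambda(\vartheta_n\xi)\}/\varepsilon_m^\circ .
\]
We show in each case that $|B_n(\xi)|\le C(|\xi|+\xi^4)$ and that $B_n$ converges pointwise to a function $B$.

For $\gamma<1/2$ we have $B_n=(m/\varepsilon_m)\int\chi_2(wg_n)$, where $\chi_2(x)=\chi_1(x)+x^2/2$. This function satisfies $|\chi_2(x)|\le\min(x^2,|x|^3)$ and $\chi_2(x)=(ix)^3/6+O(x^4)$.

(i) Let $\gamma<1/3$. Then $(|\psi|+|q|)^3$ is integrable, so $|B_n|\le C|\xi|^3$. Dominated convergence gives $B=\frac16(i\xi)^3\int\psi^3$.

(ii) Let $\gamma=1/3$. For $0<|w|<1$, split the integral at $s=|w|^3$. The lower part is $O(|w|^3)$, by the bound $|\chi_2(x)|\le x^2$. In the upper part, the fourth-order remainder contributes $O(|w|^3)$, and $\int_{|w|^3}^Tg_n^3=3\lambda_n^3\log(1/|w|)+O(1)$. For $|w|\ge1$ the whole integral is $O(w^2)$. Thus, for all $w\ne0$,
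\[
\int\chi_2(wg_n)=\tfrac12(iw)^3\lambda_n^3\log_+(1/|w|)+O(|w|^3).
\]
This gives the required bound and $B=\frac14\lambda^3(i\xi)^3$.

(iii) Let $1/3<\gamma<1/2$. Then $\varepsilon_m=mb^{-\alpha}$, and the substitution $s=b^{-\alpha}y$ gives
\[
B_n(\xi)=\int\chi_2\big(\xi\,g_n(b^{-\alpha}y)/b\big)\,dy .
\]
The quantity $g_n(b^{-\alpha}y)/b$ is bounded in modulus by $Cy^{-\gamma}$ and tends to $\lambda y^{-\gamma}$. Since $2<\alpha<3$, we get $|B_n|\le C|\xi|^\alpha$ and
\[
B(\xi)=\alpha\int\chi_2(\lambda\xi x)\,x^{-\alpha-1}dx=S(\xi).
\]

For $\gamma\ge1/2$ we compare $g_n$ with $\vartheta_n\psi_0$. By \eqref{eq:chi}, the function $w^{-2}|\chi_1(wg_n)-\chi_1(w\vartheta_n\psi_0)|$ is at most $Cs^{-\gamma}$ on $(0,T]$ and at most $C\psi_0^2$ on $(T,\infty)$. This bound is integrable. Hence
\begin{equation}\label{eq:omega}
w^{-2}\{K(w;g_n)-K(w;\vartheta_n\psi_0)\}
\end{equation}
is bounded uniformly in $n$ and $w\neq0$, and for fixed $\xi\ne0$ it tends to $-\omega/2$.

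(iv) Let $\gamma=1/2$. The series for the exponential integral $\int_1^\infty e^{-px}x^{-3}dx$, taken at $p=-i\lambda_nw$, gives
\begin{align*}
K(w;\vartheta_n\psi_0)&=2\int_1^\infty\chi_1(\lambda_nwx)\,x^{-3}dx\\
&=\lambda_n^2w^2\{\log(-i\lambda_nw)+\gamma_E-\tfrac32\}+O(|w|^3).
\end{align*}
The error bound holds trivially for $|w|\ge1$ as well. Write $\log(-i\lambda_nw)=\log(-i\lambda_n\xi)-\log b$. Since $m\log b=b^2/2$, the term $-\log b$ contributes exactly $\Lambda(\vartheta_n\xi)$ to $mK$. As $m/b^2\sim1/\log m$, combining this with \eqref{eq:omega} gives the required bound and
\[
B(\xi)=\lambda^2\xi^2\{\log(-i\lambda\xi)+\gamma_E-\tfrac32\}-\tfrac12\omega\xi^2 .
\]

(v) Let $\gamma>1/2$. Then $mK(\xi/b;\vartheta_n\psi_0)=\alpha\int\chi_1(\lambda_n\xi x)x^{-\alpha-1}dx=S(\vartheta_n\xi)$. By \eqref{eq:omega}, $|B_n|\le C\xi^2$ and $B=-\frac12\omega\xi^2$.

In all five cases, $\{e^{mK(\xi/b;g_n)}-e^{\Lambda(\vartheta_n\xi)}\}/\varepsilon_m^\circ$ converges pointwise to $B(\xi)e^{\Lambda(\xi)}$. By \eqref{eq:decay2}, it is bounded in modulus by $C(|\xi|+\xi^4)e^{-|\xi|/C}$ for $|\xi|\le\Xi_n$. Applying \eqref{eq:prawitz} to $\Pi_n$ and to $L(\cdot/\vartheta_n)$, and using dominated convergence, we obtain
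\begin{equation}\label{eq:Pi}
\Pi_n(x)=L(x/\vartheta_n)+\varepsilon_m^\circ\langle B\rangle(x)+o(\varepsilon_m)\quad\text{uniformly in }x .
\end{equation}

\emph{Step 3: returning to $x_n$.}
From the definitions of $z_n$ and $\vartheta_n$,
\[
r_mz_n=x_n\{1+o(1)\},\qquad\frac{r_mz_n}{\vartheta_n}=x_n+\{\mu+o(1)\}\frac{x_n^2}{r_m}=x_n\{1+o(1)\}.
\]
The functions $\langle B\rangle$, $\Theta$ and $x^2\ell$ are continuous and vanish at $\pm\infty$; for the first, this is the Riemann--Lebesgue lemma. Multiplying their argument by $1+o(1)$ therefore changes their value by $o(1)$. In particular, the mean value theorem gives
\[
L(r_mz_n/\vartheta_n)=L(x_n)+\mu x_n^2\ell(x_n)/r_m+o(1/r_m).
\]
By \eqref{eq:Pi}, the probability in \eqref{eq:red} equals
\[
L(x_n)+\varepsilon_m^\circ\langle B\rangle(x_n)+\frac{\Theta(x_n)}{\sqrt m}+\frac{\mu x_n^2\ell(x_n)}{r_m}+o(\varepsilon_m)+O(A_n^*).
\]
For $\gamma<1/3$ all three corrections have the factor $m^{-1/2}$. For $1/3\le\gamma<2/3$ the last two are $o(\varepsilon_m)$. For $\gamma=2/3$ we have $\varepsilon_m^\circ=1/r_m=\varepsilon_m$. For $\gamma>2/3$ we have $\varepsilon_m^\circ=o(\varepsilon_m)$ and $1/r_m=\varepsilon_m$. This gives the stated $\Psi$.

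Finally, $\varepsilon_m\ge m^{-1/2}$ for $\gamma<1/2$, and $\varepsilon_m\ge m^{-1/3}$ for $\gamma\ge1/2$. Since $\eta<1/6$, Condition \ref{c2} implies $A_n^*=o(\varepsilon_m)$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:sharp}}
\begin{proof}
The functions $\ell$ and $x\ell$ are continuous and vanish at $\pm\infty$. Hence, as $(p,p')\to0$,
\begin{equation}\label{eq:affine}
L(x-p-p'x)=L(x)-(p+p'x)\ell(x)+o(|p|+|p'|)\quad\text{uniformly in }x .
\end{equation}

(a) We have $\delta_n=O(r_mA_n+m^{-1/2})\to0$. Evaluate the expansion of Theorem \ref{thm:main} at $x-\delta_n$, and use \eqref{eq:affine} and the uniform continuity of $\Psi$. If $D>0$, then $\Psi$ and $\ell$ are linearly independent, which gives the exact order.

(b) After a change of variable, the quantity to be minimized is
\[
\sup_x|P\{r_m(\hg-\gamma_n)\le x\}-L(x-p-p'x)|,\qquad p\in\mathbb R,\ p'<1 .
\]
Taking $(p,p')$ equal to $\varepsilon_m$ times a minimizer in the definition of $D$ gives the upper bound.

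Conversely, suppose this distance is $O(\varepsilon_m)$ at $(p_n,p_n')$. Then $(p_n,p_n')\to0$ by convergence of types. By Theorem \ref{thm:main} and \eqref{eq:affine}, the distance equals
\[
\|\varepsilon_m\Psi+(p_n+p_n'x)\ell\|_\infty+o(\varepsilon_m+|p_n|+|p_n'|).
\]
Since $\ell$ and $x\ell$ are linearly independent, $|p_n|+|p_n'|=O(\varepsilon_m)$. The distance is therefore at least $(D+o(1))\varepsilon_m$.

(c) We have $D=0$ if and only if $\Psi$ lies in the span of $\ell$ and $x\ell$.

For $1/3\le\gamma\le1/2$, the law $L$ is normal, so this is the span of $\langle i\xi\rangle$ and $\langle\xi^2\rangle$. Here $\Psi=\langle B\rangle$, and $B$ is not a polynomial of degree at most two. Uniqueness of Fourier transforms gives $D>0$.

For $\gamma>1/2$, the ratio $\ell'/\ell$ is not a polynomial, because $\ell$ has a power tail. Also $\mu>0$. Hence $D>0$ for $\gamma\ge2/3$, while for $1/2<\gamma<2/3$ we have $D=0$ exactly when $\omega=0$. The function $\gamma\mapsto\omega$ is real analytic on $(1/2,1)$, since its integrand is analytic in $\gamma$ with a locally uniform integrable bound. It tends to $-\infty$ as $\gamma\downarrow1/2$, because of the term $-\lambda^2\int_T^\infty s^{-2\gamma}ds$. So it has finitely many zeros in $(1/2,2/3)$.

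For $\gamma<1/3$, the ratio $\Psi/\ell$ is a polynomial of degree at most two. Its coefficient of $x^2$ is
\[
\mu+\frac1{2\sigma^4}\sum_jc_jt_j^{-\gamma-2}\Big(\int_0^{t_j}\psi\Big)^2-\frac1{6\sigma^4}\int\psi^3 ,
\]
and $D=0$ exactly when this vanishes. It is real analytic on $(-\infty,1/3)$ for the same reason as $\omega$. As $\gamma\uparrow1/3$, we have $\int\psi^3\to+\infty$ because $\kappa>0$. The other quantities have finite limits, and that of $\sigma$ is positive. So the coefficient has finitely many zeros in each bounded interval.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:cover}}
\begin{proof}
Fix $p\in(0,1)$ and put $\theta_m=J_m(\gamma,p)$. It suffices to show that
\[
P(\hg\le\theta_m)=p+O(r_mA_n)+o(m^{-1/2}).
\]
We may restrict attention to those $n$ with $r_mA_n\le1$. Choose $\eta<\min(1/6,1-\gamma)$. Then $A_n^*\le r_mA_n$ and $A_n^*\to0$.

For $H_\gamma$, with $a(t)=t^\gamma$, we have $h(s;t)=h(s)$. So $H_\gamma$ satisfies Condition \ref{c1} with the same function $A$ as $F$. Under $H_\gamma$ the estimator has no atoms. Indeed, $\hg=\theta$ imposes a nontrivial linear relation on order statistics that have a joint density. Hence $P_{H_\gamma}(\hg\le\theta_m)=p$.

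Let $\gamma_n^\circ$ be the value of $\gamma_n$ for $H_\gamma$. Both $\gamma_n$ and $\gamma_n^\circ$ are computed at the same ranks, so Lemma \ref{lem:env} gives $\gamma_n-\gamma_n^\circ=O(A_n)$. Theorem \ref{thm:main} for $H_\gamma$ gives $r_m(\theta_m-\gamma_n^\circ)\to L^{-1}(p)$. With $z(\cdot)$ as in \eqref{eq:fieller}, put
\[
z_n^\circ=z(\theta_m-\gamma_n^\circ),\qquad z_n=z(\theta_m-\gamma_n).
\]
Then $z_n^\circ=O(1/r_m)$ and $z_n-z_n^\circ=O(A_n)$.

We can therefore apply \eqref{eq:fieller} and Theorem \ref{thm:cp} to $H_\gamma$ and to $F$ with the same function $g_n=\psi-z_n^\circ q$, and hence with the same $\Pi_n$. Since $(m/b^2)(\int g_n)^2=O(1/m)$, this gives
\begin{align*}
p&=\Pi_n(r_mz_n^\circ)+m^{-1/2}\Theta(r_mz_n^\circ)+O(A_n^*)+o(m^{-1/2}),\\
P(\hg\le\theta_m)&=\Pi_n(r_mz_n)+m^{-1/2}\Theta(r_mz_n)+O(A_n^*)+o(m^{-1/2}).
\end{align*}
The two arguments differ by $O(r_mA_n)$. The last assertion of Theorem \ref{thm:cp} and the boundedness of $\Theta'$ complete the proof.
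\end{proof}

\end{document}
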